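# The Memory Exponent of Randomized Prediction with Margin-Based Context Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Shallow Perceptron of Dekel, Shalev-Shwartz and Singer makes, to first order, at most $L^\star$ mistakes, where $L^\star$ is the hinge-loss of a margin-based context tree of bounded norm. Randomized prediction permits $L^\star/2$. We determine how many bits of memory this improvement costs, up to factors polylogarithmic in the sequence length $T$. Let $\alpha$ be the decay parameter, let $\beta=\ln 2/(2\alpha)$, and fix a norm bound that allows outputs larger than one. If $\beta>1$, then on long sequences $\varepsilon^{-(\beta-1)/(\beta+1)}$ bits are necessary and sufficient to guarantee $(1/2+\varepsilon)L^\star+O(1/\varepsilon)$ expected mistakes. If $\beta\le 1$, polylogarithmic memory suffices. The lower bound holds for arbitrary predictors. The upper bound assumes that the sequence is fixed in advance and that $T$ and the norm bound are known, and it extends to shifting trees with outputs in $[-1,1]$. Finally, with high-dimensional side information and any norm bound above one, staying within $O(\sqrt T)$ of $L^\star/2$ requires $\Omega(T/\log^3T)$ bits.**

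***Index Terms*— context trees, memory lower bounds, online learning, randomized prediction, shifting bounds**

## I. Introduction

A predictor of an individual sequence guesses each symbol from those that precede it, and is judged against the best member of a comparison class. When the class consists of context trees of unbounded depth, the classical methods [2]–[4] store trees that keep growing with the input. Dekel, Shalev-Shwartz and Singer [1] embedded context trees in a Hilbert space and obtained the *Shallow Perceptron*, whose tree grows only when it errs. The idea was later adapted to Winnow [5] and to approximate suffix matching [6]. In this paper we ask how far the guarantee of [1] can be improved with a given amount of memory, however that memory is organized.

We first recall the setting of [1]. Let $\Sigma=\{-1,+1\}$, fix a decay parameter $\alpha>0$, and define

$$q=e^{-2\alpha},\qquad R=\frac1{\sqrt{1-q}},\qquad \beta=\frac{\ln2}{2\alpha},\qquad \gamma=\max\Big\{0,\frac{\beta-1}{\beta+1}\Big\}.$$

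Thus $q=2^{-1/\beta}$. We write $\log$ for the binary logarithm and $\|\cdot\|$ for the Euclidean norm. A *context function* is a square-summable function $g:\Sigma^\star\to\mathbb R$. It represents the margin-based context tree

$$\tau_g(s)=\sum_{i=0}^{|s|}q^{i/2}g(s^{(i)}),$$

where $s^{(i)}$ is the suffix of $s$ of length $i$. By the Cauchy-Schwarz inequality, $|\tau_g(s)|\le R\|g\|$. Given symbols $x_1,\dots,x_T$ with $T\ge2$, and competitors $g_1,\dots,g_T$ of norm at most $U$, define

$$L^\star=\sum_{t=1}^T\big[1-x_t\tau_{g_t}(x_1^{t-1})\big]_+,\qquad S=\sum_{t=2}^T\|g_t-g_{t-1}\|.$$

The competitor is *fixed* if $S=0$. The number $M$ of mistakes made by the Shallow Perceptron satisfies

$$M\le L^\star+R^2(S+3U)^2+R(S+3U)\sqrt{L^\star},\tag{1}$$

and its tree has $O(M^\beta)$ nodes.

Call $g$ *bounded* if $\tau_g$ takes values in $[-1,1]$. A bounded tree defines a randomized prediction with mean $\tau_g$, and its expected number of mistakes is exactly $L^\star/2$. Eq. (1) therefore allows twice as many mistakes as the competitor makes. No deterministic predictor avoids this factor [7]. Randomization removes it, as is done in [1, Sec. III] for a known finite tree, and as online gradient descent [8] does for the whole class if memory is unrestricted. The discussion in [1] asks for a better understanding of the relation between randomization and margins, and for shifting bounds in expectation. We study both under a memory constraint.

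For an integer $B\ge1$, a *$B$-bit predictor* carries one of $2^B$ states from each round to the next. Its prediction is a function of its state, and its next state is a function of its state and of $x_t$. These functions are arbitrary. They may depend, free of charge, on $t$, on the problem parameters, and on a random seed of unlimited length. The sequence is chosen without knowledge of the seed. Our lower bounds hold in this model. Our main algorithm uses only fresh coin tosses and stores its own clock.

Memory has been studied in several neighboring settings. Meron and Feder [9] treat finite-state predictors competing with constant and Markov predictors, and Ziv and Merhav [10] study how the number of contexts may grow with $T$. Work on budgeted kernel learning [11], [12] limits the number of stored examples, so its lower bounds do not cover other uses of memory. Tradeoffs in bits are known for prediction with $n$ experts [13]–[15]. However, their regret bounds for small memory are polynomial in $n$, and an $\varepsilon$-cover of our class has size exponential in a power of $1/\varepsilon$. Closest to our lower bounds are the space bounds of Dagan, Kur and Shamir [16] for finding a linear separator, and those of Andoni et al. [17], who show that minimizing the regularized hinge-loss to accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-1/2})$ bits. Those bounds concern algorithms that must return a weight vector. Our predictors need only output symbols.

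### Main Results

In Sec. II we prove that if $\beta>1$ and $U>1/R$, then for every $B$-bit predictor and every $T\ge C\log(2B)$ there are a sequence and a fixed bounded competitor with

$$\mathbb E[M]-\frac{L^\star}2\ \ge\ \frac{c\,T}{B^{1/\gamma}\log(2B)}.$$

Here $c$ and $C$ depend on $\alpha$ and $U$.

In Sec. III and Sec. IV we construct a matching predictor. Given $T$, $U\ge1/R$ and $\varepsilon\in(0,1]$, it uses $O(U^{1+\gamma}\varepsilon^{-\gamma}\log^5T)$ bits and guarantees

$$\mathbb E[M]\le\Big(\frac12+\varepsilon\Big)L^\star+O\Big(\frac{U^2+US\log^3T}{\varepsilon}\Big)\tag{2}$$

against every fixed competitor and every sequence of bounded competitors. Compared with Eq. (1), the leading coefficient is nearly halved and the dependence on $S$ is linear.

For fixed $U>1/R$, the memory needed for the optimal regret $O(\sqrt T)$ against a fixed competitor is therefore $T^{\gamma/2}$, up to polylogarithmic factors. The transition occurs at $\beta=1$. At this value the size bound of [1] is linear in the number of mistakes, while $O(\log^5T)$ bits suffice. For every slower decay, polynomial memory is unavoidable. The condition $U>1/R$ is also needed: for $U\le1/R$ we show that $O(\log T)$ bits suffice against a fixed competitor, given the free seed.

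In Sec. V we consider the extension to side information proposed in [1]. For every $U>1$, in a suitable dimension, every $B$-bit predictor exceeds $L^\star/2$ by $\Omega\big(T/\sqrt{B\log^3(2B)}\big)$ on some sequence.

## II. A Lower Bound for Context Trees

The hard competitor predicts $+1$ with full confidence on a large family of contexts, and lowers its output slightly on a random quarter of them. This costs little norm and earns a small gain on each exceptional context. A predictor earns the same gain only by remembering many of the exceptions.

**Theorem 1** *Let $\beta>1$ and $U>1/R$. There are $c,C>0$, depending only on $\alpha$ and $U$, with the following property. For every $B$-bit predictor and every $T\ge C\log(2B)$, some sequence of length $T$ and some fixed bounded competitor of norm at most $U$ satisfy*

$$\mathbb E[M]-\frac{L^\star}2\ \ge\ \frac{c\,T}{B^{1/\gamma}\log(2B)}.$$

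*Proof:* Let $R_k^2=\sum_{i=0}^kq^i$. Choose $k$ with $UR_k>1$, and put $\Delta=(U^2-R_k^{-2})^{1/2}$. Since $2q>1$, there is a least integer $d$ such that

$$\min\{2^d,\ \Delta(2q)^{d/2}\}\ge2^{k+4}B.\tag{3}$$

We have $d>k$. Since $(2q)^{1/2}=2^{\gamma/(1+\gamma)}$, we also have $2^d=O(B^{1+1/\gamma})$. Set $\delta=\min\{1,\Delta(q/2)^{d/2}\}$, so that Eq. (3) reads $\delta2^d\ge2^{k+4}B$.

Let $\mathcal C\subseteq\Sigma^d$ consist of the $2^{d-k}$ strings that end with $k$ symbols $+1$. Form $Z\subseteq\mathcal C$ by including each string independently with probability $1/4$. Define $g$ to equal $q^{i/2}/R_k^2$ on the all-plus string of length $i$ for $0\le i\le k$, to equal $-\delta q^{-d/2}$ on $Z$, and to vanish elsewhere. Then

$$\|g\|^2\le R_k^{-2}+2^d\delta^2q^{-d}\le U^2.$$

The tree $\tau_g$ takes values in $[0,1]$. It equals $1-\delta$ if the last $d$ symbols form a string of $Z$, and it equals $1$ if they form a string of $\mathcal C\setminus Z$.

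Generate the sequence in blocks. Each block consists of a fresh uniform string $s\in\Sigma^d$ followed by one *label*. The label is $-1$ if $s\in Z$, it is $+1$ if $s\in\mathcal C\setminus Z$, and it is a fair coin otherwise. Rounds after the last complete block are fair coins.

On a fair coin, both the mistake probability and half the expected hinge-loss equal $1/2$. Hence only labels with $s\in\mathcal C$ matter. In each block, these contribute $2^{-d}(1-\delta/2)\,\mathbb E|Z|$ to $\mathbb E[L^\star]/2$.

Fix a block and the predictor's seed. Each possible state at the start of the block determines the set $P\subseteq\mathcal C$ of strings after which the prediction is $-1$. This gives a family of at most $2^B$ sets, and the family does not depend on $Z$. A state with set $P$ errs on $|Z|-X_P$ strings of $\mathcal C$, where $X_P=|P\cap Z|-|P\setminus Z|$. For every fixed $P$,

$$\mathbb E\big[3^{X_P}\big]=\Big(\frac14\cdot3+\frac34\cdot\frac13\Big)^{|P|}=1.$$

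By Jensen's inequality, $\mathbb E\max_PX_P\le\log_32^B\le B$. The string $s$ is independent of $Z$ and of the state at the start of the block. These labels therefore contribute at least $2^{-d}(\mathbb E|Z|-B)$ to $\mathbb E[M]$.

The expected difference per block is at least

$$2^{-d}\big(\delta2^{d-k-3}-B\big)\ge2^{-d}B=\Omega(B^{-1/\gamma}).$$

There are $\lfloor T/(d+1)\rfloor$ blocks, and $d=O(\log(2B))$. Some realization of $Z$ and of the sequence attains the average. ∎

If $U\ge2$ and $B\ge U^{1+\gamma}$, we may take $k=0$ and $2^d=O((B/U)^{1+1/\gamma})$. The difference per block is then $\Omega((U^{1+\gamma}/B)^{1/\gamma})$, with a constant depending only on $\alpha$. The power of $U$ in our memory bound is thus also the right one.

## III. Correcting Predictions with Little Memory

Our predictor is built from a procedure that learns when to reverse a given prediction. On round $t$ the procedure receives a *key* $e_t$ from a finite set and chooses $z_t\in\{0,1\}$. It then observes $r_t\in\{-1,+1\}$ and gains $z_tr_t$. In the application, $z_t=1$ reverses a prediction, and $r_t=+1$ means that this prediction was wrong.

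The procedure combines three ideas from streaming algorithms. It counts a key only after sampling it, as in sample-and-hold [18]. It frees memory by decreasing all counters, as in the Misra-Gries algorithm [19]. Finally, it bases such decisions on independent copies that are discarded after use, as in sketch switching [20]. Sampling and evicting candidates is also central to [14], [15].

The parameters are $T$, $\eta\in(0,1]$, $A\ge1$ and $Q\ge1$. Define

$$\ell=\lfloor\log T\rfloor+1,\quad H=\lceil2\ln T/\eta\rceil,\quad h=\eta H,\quad G_1=8hQ,\quad G_2=16hA^2.$$

A *token* consists of a key and a counter in $\{1,\dots,H\}$. It is deleted whenever its counter leaves this range. A *table* is a collection of tokens. Its *size* is the number of its tokens, and its *weight* is the sum of their counters divided by $H$. We use three operations.

- A *step* with $(e,r)$ adds $r$ to the counter of each token with key $e$. If $r=+1$, it then inserts the token $(e,1)$ with probability $\eta$.
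- A *discount* subtracts one from every counter.
- A *reset* deletes every token.

The *corrector*, given in Fig. 1, keeps a main table. It also keeps a *pilot* table for each dyadic interval $\{j2^p+1,\dots,(j+1)2^p\}\subseteq\{1,\dots,T\}$ that contains the current round. All tables use independent coins.

> **initialize:** an empty main table
>
> **for** $t=1,\dots,T$:
>
> 1. Create an empty pilot for each dyadic interval that starts at $t$.
> 2. Receive $e_t$. Set $z_t=1$ iff the main table has a token with key $e_t$.
> 3. Receive $r_t$. Apply a step with $(e_t,r_t)$ to every table.
> 4. Inspect the pilots whose intervals end at $t$, shortest first. For each one:
>    - if its weight exceeds $3G_2$, reset every table;
>    - while its size exceeds $3G_1$, discount every table;
>    - discard it.

Fig. 1. The corrector.

The next lemma compares the corrector with a rule that reverses key $e$ with probability $a_t(e)$. It credits the corrector with only a fraction $\kappa_t(e)$ of its gain, which will let us compose several correctors. The function $\lambda_t$ is a fee paid in exchange for a smaller value of $Q$.

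**Lemma 2** *Fix a sequence $(e_t,r_t)_{t=1}^T$.*

*(i) With probability at least $1-T^{-2}$, no table ever holds more than $18\ell G_1$ tokens.*

*(ii) Let $a_t,\kappa_t,\lambda_t$ be fixed functions on the keys, with $0\le a_t\le\kappa_t\le1$ and $\lambda_t\ge0$. Suppose that $b_t=a_t+1-\kappa_t$ satisfies, for all $t$,*

$$\|b_t\|\le A\qquad\text{and}\qquad\sum_e[b_t(e)-\lambda_t(e)]_+\le Q.\tag{4}$$

*Let $V=\sum_{t=2}^T(\|a_t-a_{t-1}\|+\|\kappa_t-\kappa_{t-1}\|+\|\lambda_t-\lambda_{t-1}\|)$. Then*

$$\mathbb E\sum_{t=1}^T\big(a_t(e_t)-\kappa_t(e_t)z_t\big)r_t\ \le\ \frac{\|b_T\|^2}\eta+\mathbb E\sum_{t:\,r_t=1}\big(\eta\,\kappa_t(e_t)(1-z_t)+\lambda_t(e_t)\big)+16\ell AHV+\frac2T.$$

The appendix contains the proof.

## IV. The Correction Cascade

We place one corrector at each depth of the tree. A tentative prediction travels from the root along the current context, and each depth may reverse it. Refining a prediction across scales is the idea behind algorithmic chaining [21], [22], where real-valued corrections are stored at all visited nodes. Here a small correction takes the form of a rare reversal, so most corrections occupy no memory.

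Given $T$, $U\ge1/R$ and $\varepsilon\in(0,1]$, define

$$D=\lceil2\beta\log T\rceil,\qquad A=2RU,\qquad\Gamma=\frac1{1-\sqrt q},\qquad\eta=\frac\varepsilon{4\Gamma},\qquad\eta_i=\eta q^{i/2}.$$

Let $d$ be the least integer with $A(q/2)^{d/2}\le\eta$, and set $Q=2A\max\{1,(2q)^{d/2}\}$. If $\beta\le1$ then $Q=2A$. If $\beta>1$ then $2q=(2/q)^\gamma$, and minimality of $d$ gives $(2/q)^{d/2}=O(A/\eta)$. In both cases,

$$Q=O(U^{1+\gamma}\varepsilon^{-\gamma}).\tag{5}$$

Let $w_t\in\Sigma^D$ consist of the $D$ symbols preceding round $t$, where symbols before the first round are taken to be $+1$. If $\|g\|\le U$, then $\tau_g(w_t)$ and $\tau_g(x_1^{t-1})$ differ by at most $RUq^{\min\{t,D\}/2}$. Since $q^{D/2}\le1/T$,

$$\sum_{t=1}^T\big|\tau_{g_t}(w_t)-\tau_{g_t}(x_1^{t-1})\big|\le\Gamma RU.\tag{6}$$

The *correction cascade* is given in Fig. 2. If a table is about to exceed the size in Lemma 2(i), the cascade halts and predicts $+1$ from then on.

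> **initialize:** for $i=0,\dots,D$, an independent corrector with parameters $T,\eta_i,A,Q$ and key set $\Sigma^i\times\Sigma$
>
> **for** $t=1,\dots,T$:
>
> 1. Set $y_{-1}=+1$.
> 2. For $i=0,\dots,D$, give corrector $i$ the key $(w_t^{(i)},-y_{i-1})$, receive its choice $z_i$, and set $y_i=(1-2z_i)y_{i-1}$.
> 3. Predict $y_D$ and receive $x_t$.
> 4. For $i=0,\dots,D$, give corrector $i$ the value $r_i=-x_ty_{i-1}$.

Fig. 2. The correction cascade.

**Theorem 3** *Let $U\ge1/R$ and $\varepsilon\in(0,1]$. The correction cascade uses $O(U^{1+\gamma}\varepsilon^{-\gamma}\log^5T)$ bits. Let $x_1,\dots,x_T$ be any fixed sequence, and let $g_1,\dots,g_T$ be context functions of norm at most $U$ that are either all equal or all bounded. Then Eq. (2) holds. The hidden constants depend only on $\alpha$.*

*Proof:* There are $D+1$ correctors, each with at most $\ell+1$ tables. A table holds $O(Q\log^2T)$ tokens. No counter exceeds $T$, so a token takes $O(\log T)$ bits. Eq. (5) now gives the memory bound.

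We analyze the cascade without the halting rule. Once we condition on the coins of correctors $0,\dots,i-1$, the input of corrector $i$ is a fixed sequence, so Lemma 2 applies to it. In particular, the halting rule changes $\mathbb E[M]$ by at most $(D+1)/T=O(1)$.

*Decomposing a competitor.* Fix $g$ with $\|g\|\le U$, and let $\bar\tau$ be $\tau_g$ clipped to $[-1,1]$. For $|v|\le D$, let $\mathrm{lo}(v)$ and $\mathrm{hi}(v)$ be the minimum and maximum of $\bar\tau(w)$ over all $w\in\Sigma^D$ with suffix $v$. Let $v'$ denote the parent of $v$. We give the root a formal parent $\bot$, with $\mathrm{lo}(\bot)=-1$ and $\mathrm{hi}(\bot)=1$. Define

$$\omega(v)=\frac{\mathrm{hi}(v)-\mathrm{lo}(v)}2,\qquad\kappa(v)=1-\omega(v),$$

$$a(v,+1)=\frac{\mathrm{lo}(v)-\mathrm{lo}(v')}2,\qquad a(v,-1)=\frac{\mathrm{hi}(v')-\mathrm{hi}(v)}2.$$

These quantities are nonnegative, and

$$\kappa(v)=\kappa(v')+a(v,+1)+a(v,-1).\tag{7}$$

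Moreover, $\kappa(\bot)=0$ and $\kappa=1$ at depth $D$. One may think of $a(v,\sigma)$ as the probability that the competitor commits to the symbol $\sigma$ on reaching $v$. Telescoping gives, for $w\in\Sigma^D$ and $x\in\Sigma$,

$$\sum_{i=0}^Da(w^{(i)},-x)=\frac{1-x\bar\tau(w)}2\le\frac{[1-x\tau_g(w)]_+}2.\tag{8}$$

Put $\mu_i=0$ for $i<d$ and $\mu_i=\eta q^{i-d}$ for $i\ge d$. For a key $e=(v,\sigma)$ of depth $i$, set $\kappa(e)=\kappa(v)$ and $\lambda(e)=\mu_i\kappa(v')$. By Eq. (7), $a(e)\le\kappa(e)$ and $b(e)=a(e)+1-\kappa(e)\le\omega(v')$.

*Checking Eq. (4).* For a node $u$ of depth $i-1$, where $\bot$ has depth $-1$, let

$$N_g(u)=\max_w\Big|\sum_{j=i}^Dq^{j/2}g(w^{(j)})\Big|.$$

The maximum is over the depth-$D$ descendants of $u$. Distinct nodes of the same depth have disjoint subtrees, so the Cauchy-Schwarz inequality gives

$$\sum_{u\text{ of depth }i-1}N_g(u)^2\le R^2q^i\|g\|^2.\tag{9}$$

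Clipping does not increase distances, so $\omega(u)\le N_g(u)$ for $u\ne\bot$. Each such $u$ accounts for four keys of depth $i$. Hence

$$\|b\|^2\le\sum_{(v,\sigma):\,|v|=i}\omega(v')^2\le A^2q^i.\tag{10}$$

This also holds for $i=0$, since $A\ge2$. The first condition of Eq. (4) follows.

For the second condition, suppose first that $i<d$. There are $2^{i+1}$ keys, so $\sum_eb(e)\le2^{(i+1)/2}Aq^{i/2}\le Q$. If $i\ge d$, we use the inequality $\omega-\mu_i(1-\omega)\le2\omega-\mu_i\le\omega^2/\mu_i$. Together with Eq. (10) and the choice of $d$, it gives

$$\sum_e[b(e)-\lambda(e)]_+\le\frac{A^2q^d}\eta\le A(2q)^{d/2}\le Q.$$

*Bounding the variation.* Let $a_t,\kappa_t,\lambda_t$ be derived from $g_t$, and let $V_i$ be the quantity $V$ of Lemma 2 at depth $i$. We claim that

$$V_i\le6Rq^{i/2}S.\tag{11}$$

This is trivial for a fixed competitor. For bounded competitors no clipping occurs. The contributions of depths less than $i$ then cancel in $a(v,\sigma)$, $\omega(v)$ and $\omega(v')$ when $|v|=i$. Between rounds $t-1$ and $t$, each of these quantities therefore changes by at most $N_{g_t-g_{t-1}}(v')$. By Eq. (9), each of the three functions on keys changes in norm by at most $2Rq^{i/2}\|g_t-g_{t-1}\|$. This proves the claim.

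*Composing the correctors.* Consider one round and omit its index. Write $v_i=w^{(i)}$ and $v_{-1}=\bot$. Let $e_i$ be the key at depth $i$, and let $m_i$ be the indicator of $y_i\ne x$. Then $m_i=m_{i-1}-z_ir_i$.

If $m_{i-1}=1$, then $e_i=(v_i,x)$ and $r_i=1$. Otherwise, $e_i=(v_i,-x)$ and $r_i=-1$. In either case,

$$\big(a(v_i,+1)+a(v_i,-1)\big)m_{i-1}=a(v_i,-x)+a(e_i)r_i.$$

Combining this with Eq. (7) yields the identity

$$\kappa(v_i)m_i=\kappa(v_{i-1})m_{i-1}+a(v_i,-x)+\big(a(e_i)-\kappa(e_i)z_i\big)r_i.\tag{12}$$

Let $W_i$ be the expected sum of $\kappa(v_i)m_i$ over all rounds, and let $L_i$ be the sum of $a(v_i,-x)$ over all rounds. Then $W_{-1}=0$ and $W_D=\mathbb E[M]$.

We sum Eq. (12) over the rounds and apply Lemma 2(ii) to its last term. The event $r_i=1$ is the same as $m_{i-1}=1$, and together with $z_i=0$ it implies $m_i=1$. The expectation on the right-hand side of the lemma is therefore at most $\eta_iW_i+\mu_iW_{i-1}$. At depth $i$ we have $H=O(\log T/\eta_i)$. Eq. (10) and Eq. (11) thus give

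$$(1-\eta_i)W_i\le(1+\mu_i)W_{i-1}+L_i+\frac{A^2q^{i/2}}\eta+O\Big(\frac{AS\log^2T}\eta\Big)+\frac2T.\tag{13}$$

Since $\sum_i(\eta_i+\mu_i)\le2\Gamma\eta=\varepsilon/2$,

$$\prod_{i=0}^D\frac{1+\mu_i}{1-\eta_i}\le\frac1{1-\varepsilon/2}\le1+\varepsilon.$$

By Eq. (8) and Eq. (6), $\sum_iL_i\le(L^\star+\Gamma RU)/2$. Unrolling Eq. (13), we obtain

$$\mathbb E[M]\le(1+\varepsilon)\Big(\frac{L^\star+\Gamma RU}2+\frac{\Gamma A^2}\eta+O\Big(\frac{AS\log^3T}\eta\Big)+\frac{2(D+1)}T\Big).$$

Substituting the values of $A$ and $\eta$ gives Eq. (2). ∎

We now combine the two bounds. Let $\mathcal R(T,B)$ be the infimum, over $B$-bit predictors, of the worst-case value of $\mathbb E[M]-L^\star/2$. The worst case is over sequences of length $T$ and fixed competitors of norm at most $U$.

**Corollary 4** *Fix $\alpha$ and $U>1/R$. There are $c,C>0$ such that the following holds whenever $C\log^5T\le B\le T$. If $\beta\le1$, then $c\sqrt T\le\mathcal R(T,B)\le C\sqrt T$. If $\beta>1$, then*

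$$\Omega\Big(\sqrt T+\frac T{B^{1/\gamma}\log T}\Big)\ \le\ \mathcal R(T,B)\ \le\ O\Big(\sqrt T+T\Big(\frac{\log^5T}B\Big)^{1/\gamma}\Big).$$

*Proof:* For the upper bounds we may assume $L^\star\le2T$, since otherwise the regret is negative. Thm. 3 then bounds the regret by $2\varepsilon T+O(1/\varepsilon)$. Take the smallest $\varepsilon\ge T^{-1/2}$ that its memory bound allows. For the lower bounds, fair coins and the two constant trees $\pm\min\{U,1\}$ give expected regret $\frac12\min\{U,1\}\,\mathbb E|\sum_tx_t|=\Omega(\sqrt T)$. The remaining term is Thm. 1. ∎

The same argument gives the bound in terms of $\varepsilon$. Let $\beta>1$ and $U>1/R$, and suppose that a $B$-bit predictor guarantees $\mathbb E[M]\le(1/2+\varepsilon)L^\star+K/\varepsilon$, where $K\ge1$ and $T\ge K/\varepsilon^2$. Against bounded competitors its regret is at most $3\varepsilon T$. Thm. 1 then forces $B=\Omega\big((\varepsilon\log(2/\varepsilon))^{-\gamma}\big)$.

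To close this section, we show that the assumption $U>1/R$ in Thm. 1 cannot be weakened. We use a theorem of Regev and Toner [23, Thm. 1.1]. It states that if two parties hold unit vectors and share randomness, then after a two-bit message from the first to the second, they can output signs whose product has expectation equal to the inner product of the vectors.

**Proposition 5** *Let $U\le1/R$ and $\varepsilon\in(0,1]$. There is an $O(\log T)$-bit predictor, which uses the free seed, such that $\mathbb E[M]\le(1/2+\varepsilon)L^\star+O(1/\varepsilon)$ for every fixed competitor of norm at most $U$.*

*Proof:* Restrict $g$ to depth $D$ and write $\tau_g(w_t)=\langle Rg,f_t/R\rangle$, where $f_t$ equals $q^{i/2}$ at $w_t^{(i)}$ and vanishes elsewhere. Both vectors have norm at most one. Complete them to unit vectors using a separate new coordinate for each.

Each of the eight possible pairs of a message and a first-party sign defines an expert. The expert predicts that sign times the second party's output on its vector for round $t$. The pair that the first party would choose depends only on $g$ and the seed. By Eq. (6), the corresponding expert makes at most $L^\star/2+O(1)$ expected mistakes. Randomized weighted majority [24] stores eight counters and makes, in expectation, at most $1+\varepsilon$ times the mistakes of the best expert, plus $O(1/\varepsilon)$. ∎

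## V. Prediction with Side Information

Suppose now that on round $t$ the predictor also sees a unit vector $\phi_t$, which it may use both to predict and to update its state. The competitors proposed for this setting in [1] add a linear function of $\phi_t$ to the output of a tree. For a lower bound it suffices to take the zero tree, so that $L^\star=\sum_t[1-x_t\langle\mathbf w,\phi_t\rangle]_+$.

The exponent $\gamma$ is always less than one. We show that with side information the corresponding exponent is at least two. The reason is that the mean prediction of a small-memory algorithm is nearly a low-degree polynomial in the competitor's output, whereas the hinge-loss has a corner. The use of hypercontractivity to limit short messages follows [25]. The non-smoothness of a loss is exploited in a different way in the sketching lower bounds of [17], [26].

**Theorem 6** *Fix $U>1$. There is $c>0$ such that for every $B$ there is a dimension of order $B\log^3(2B)$ in which the following holds. For every $B$-bit predictor and every $T$, some sequence $(\phi_t,x_t)_{t=1}^T$ and some $\mathbf w$ with $\|\mathbf w\|\le U$ satisfy*

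$$\mathbb E[M]-\frac{L^\star}2\ \ge\ \frac{c\,T}{\sqrt{B\log^3(2B)}}.$$

*In particular, a guarantee of $L^\star/2+O(\sqrt T)$ in every dimension requires $B=\Omega(T/\log^3T)$.*

*Proof:* Choose $p\in(1/U,1)$, and set $p'=\sqrt{1-p^2}$ and $\delta=\min\{1,p'\sqrt{U^2-p^{-2}}\}$. Let $m$ be the least positive integer such that

$$2\cdot4^{-m}\le\xi,\qquad\text{where}\quad\xi=\frac\delta{64\,m^{3/2}\sqrt B}.$$

Then $m=\Theta(\log(2B))$. Let $n=2^{12}m^3B$. For $-m\le j\le m$, define

$$P_j=4^{-m}\binom{2m}{m+j},\qquad\nu_j=(-1)^jP_j,\qquad\rho_j=\frac j{2m\sqrt B}.$$

Up to a constant factor, the $\nu_j$ are the coefficients of a finite difference of order $2m$. Hence $\sum_j\nu_j\rho_j^k=0$ for $0\le k<2m$. The second difference of $|j|$ equals $2$ at zero and vanishes elsewhere, which gives

$$\sum_{j\le0}\nu_jj=-\frac12\sum_j\nu_j|j|=4^{-m}\binom{2m-2}{m-1}\ge\frac1{8\sqrt m}.\tag{14}$$

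Put $\chi_j=(-1)^j$ for $j\le0$ and $\chi_j=1$ for $j>0$. The numbers $\chi_jP_j-\nu_j$ are nonnegative, and their sum is $K=\sum_j\chi_jP_j$.

Draw $\theta$ uniformly from $\Sigma^n$. On each round, independently, draw $j$ with probability $P_j$, and then draw $u\in\Sigma^n$ with independent coordinates satisfying $\mathbb E[u_k]=\rho_j\theta_k$. Set

$$x=\chi_j,\qquad\phi=\Big(p,\frac{p'u}{\sqrt n}\Big),\qquad\mathbf w=\Big(\frac1p,\frac{\delta\theta}{p'\sqrt n}\Big).$$

Then $\|\phi\|=1$, $\|\mathbf w\|\le U$, and $\langle\mathbf w,\phi\rangle=1+\delta\langle\theta,u\rangle/n$.

We first evaluate the competitor. One minus its hinge-loss is $\min\{1,x\langle\mathbf w,\phi\rangle\}$. Given $j$, we have $\mathbb E|\langle\theta,u\rangle/n-\rho_j|\le1/\sqrt n$. Since $|\rho_j|\le1/2$, Eq. (14) yields

$$\mathbb E\min\{1,x\langle\mathbf w,\phi\rangle\}\ge K+\delta\sum_{j\le0}\nu_j\rho_j-\frac\delta{\sqrt n}\ge K+3\xi.\tag{15}$$

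We next evaluate the predictor. Fix the seed and a round. Each state $\zeta$ defines a prediction rule $F_\zeta:\Sigma^n\to\Sigma$ applied to $u$. Let $p_\zeta>0$ be the probability of starting the round in state $\zeta$. Let $\pi_\zeta\le1/p_\zeta$ be the conditional density of $\theta$ relative to the uniform distribution. In terms of Fourier coefficients, the mean prediction given $j$ is

$$f_j=\sum_\zeta p_\zeta\sum_{Y\subseteq\{1,\dots,n\}}\rho_j^{|Y|}\,\widehat F_\zeta(Y)\,\widehat\pi_\zeta(Y).$$

The hypercontractive inequality [27, Ch. 9] states that $\sum_Y\vartheta^{|Y|}\widehat\pi(Y)^2\le\|\pi\|_{1+\vartheta}^2$ for every real function $\pi$ on $\Sigma^n$ and every $\vartheta\in[0,1]$, with norms taken under the uniform distribution. We use it with $\vartheta=1/B$. Since $\pi_\zeta$ has mean one, $\|\pi_\zeta\|_{1+\vartheta}\le p_\zeta^{-\vartheta}$.

In $\sum_j\nu_jf_j$, the terms with $|Y|<2m$ cancel. For the others, $|\rho_j|^{|Y|}\le4^{-m}B^{-|Y|/2}$. Using $\sum_j|\nu_j|=1$, the Cauchy-Schwarz inequality and Parseval's identity, we get

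$$\sum_j\nu_jf_j\le4^{-m}\sum_\zeta p_\zeta^{1-1/B}\le2\cdot4^{-m}\le\xi.$$

The middle step follows by concavity, as there are at most $2^B$ states. Since $f_j\le1$, the prediction $\hat x$ satisfies

$$\mathbb E[x\hat x]=\sum_j(\chi_jP_j-\nu_j)f_j+\sum_j\nu_jf_j\le K+\xi.\tag{16}$$

The mistake probability is $(1-\mathbb E[x\hat x])/2$. By Eq. (15) and Eq. (16), it exceeds half the expected hinge-loss by at least $\xi$. Summing over the rounds and choosing a realization that attains the average completes the proof. ∎

## VI. Discussion

We determined, up to polylogarithmic factors, the memory needed to lower the leading coefficient of Eq. (1) to $1/2+\varepsilon$. For fixed $U>1/R$ the answer is $\varepsilon^{-\gamma}$. The transition at $\beta=1$ has a simple source. The total amount of correction that a competitor can make at depth $i$ is of order $U(2q)^{i/2}$, and this grows with $i$ exactly when $\beta>1$. The tuning $\alpha\approx1/(2k)$ suggested in [1] for trees of depth $k\ge2$ lies on the polynomial side of the transition.

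The Shallow Perceptron keeps some advantages over the cascade. It is deterministic, it needs none of $T$, $U$ and $\varepsilon$, and its memory has no logarithmic dependence on $T$. Our lower bounds concern coefficients near $1/2$, and they do not settle the memory needed for Eq. (1) itself. Also, Thm. 3 gives an expected shifting bound for a new predictor, whereas the question in [1] was posed for the classical ones.

Two further questions remain. Our shifting bound requires bounded competitors, because after clipping a small change at the root can alter the corrections at every depth. We do not know whether the same memory suffices without this requirement. We also do not know the exact powers of $\log T$ in Corollary 4.

## Appendix

*Proof:* [*of Lemma 2*] For the analysis we introduce the *population*. This is a table that starts on round 1 and undergoes the same steps, discounts and resets as the main table, but inserts with probability one. By induction, its tokens with key $e$ have counters exactly $1,\dots,c(e)$ for some $0\le c(e)\le H$.

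Every actual table is a sample of the population. It consists of those population tokens that were inserted since the table was created and whose coin for that table succeeded. The counters are the same in both.

At any moment, the population is determined by the coins of the pilots already inspected. It is therefore independent of the coins of the main table and of all pilots not yet inspected.

*Concentration.* Let $X$ be a sum of independent $[0,1]$-valued variables, with mean $\bar X$. Then $\mathbb E[e^X]\le e^{2\bar X}$ and $\mathbb E[e^{-X}]\le e^{-\bar X/2}$. By Markov's inequality, each of the inequalities

$$X<2\bar X+G\qquad\text{and}\qquad\bar X<2X+2G\tag{17}$$

fails with probability at most $e^{-G}$. When both hold, $X>3G$ implies $\bar X>G$, and $X\le3G$ implies $\bar X<8G$.

We apply Eq. (17), conditionally on the coins of the pilots inspected earlier, to three families of variables.

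1. The weight of each pilot just before its inspection, with $G=G_2$.
2. The size that this pilot would have after $k$ further discounts, for each $k=0,\dots,T$, with $G=G_1$.
3. The size of each table just after each step, with $G=G_1$. Here only the first inequality is needed.

There are at most $2T$ pilots, so we use at most $9T(T+1)\le T^6$ inequalities. Since $G_1,G_2\ge16\ln T$, all of them hold with probability at least $1-T^{-2}$. Let $\mathcal E$ be the event that those of the first two families hold. It depends only on the pilots' coins.

*Consequences of $\mathcal E$.* The conditional mean size of a pilot is at most $\eta\|c\|_1$. Its conditional mean weight is at most $\eta\|c\|^2/H=h\|c\|^2/H^2$. Hence, on $\mathcal E$,

$$\|c\|_1>8HQ\ \text{ before each discount},\qquad\|c\|>4AH\ \text{ before each reset}.\tag{18}$$

For a dyadic interval $I$, let $n_I(e)$ count the population tokens with key $e$ that were inserted during $I$. These tokens have distinct counters, so the conditional mean weight of the pilot of $I$ is at least $h\|n_I\|^2/(2H^2)$. On $\mathcal E$, once this pilot has been inspected, we therefore have

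$$\eta\|n_I\|_1\le8G_1\qquad\text{and}\qquad\|n_I\|\le16AH.$$

Afterwards $n_I$ can only decrease. The set $\{1,\dots,t\}$ is a disjoint union of at most $\ell$ dyadic intervals. Thus the vector $c_t$ at the end of round $t$ satisfies

$$\eta\|c_t\|_1\le8\ell G_1\qquad\text{and}\qquad\|c_t\|\le16\ell AH.\tag{19}$$

After any step, the conditional mean size of a table is then at most $8\ell G_1+1$. The third family of inequalities bounds its size by $16\ell G_1+2+G_1\le18\ell G_1$. This proves (i).

*The potential.* To prove (ii), condition on pilots' coins for which $\mathcal E$ holds. The population is now deterministic, and the coins of the main table remain independent. Therefore

$$\mathbb P[z_t=1]=\varphi(c_{t-1}(e_t)),\qquad\text{where}\quad\varphi(j)=1-(1-\eta)^j.$$

We have $\varphi(H)\ge1-T^{-2}\ge1/2$. By concavity, $\varphi(j)\ge j/(2H)$ for $0\le j\le H$. We also have

$$a_t(e)-\kappa_t(e)\varphi(j)\le b_t(e)-\varphi(j).\tag{20}$$

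Define

$$\Psi_t(c)=\sum_e\sum_{j=1}^{c(e)}\big(a_t(e)-\kappa_t(e)\varphi(j)-\lambda_t(e)\big).$$

Consider the step on round $t$, and write $a,\kappa,\lambda$ for the values at $e_t$. Let $j=c_{t-1}(e_t)$. The conditional expectation of the summand on the left-hand side of (ii) is $Y_t=(a-\kappa\varphi(j))r_t$. Let $\Delta\Psi$ be the change in $\Psi_t$ caused by the step. There are four cases.

- If $r_t=1$ and $j<H$, then $\varphi(j+1)-\varphi(j)=\eta(1-\varphi(j))$ gives $Y_t=\Delta\Psi+\eta\kappa(1-\varphi(j))+\lambda$.
- If $r_t=1$ and $j=H$, then $\Delta\Psi=0$ and $Y_t\le\kappa(1-\varphi(H))\le T^{-2}$.
- If $r_t=-1$ and $j>0$, then $Y_t=\Delta\Psi-\lambda\le\Delta\Psi$.
- If $r_t=-1$ and $j=0$, then $Y_t=-a\le0=\Delta\Psi$.

Discounts and resets never decrease $\Psi_t$. By Eq. (20), Eq. (4) and Eq. (18), a discount decreases it by at most

$$\sum_{e:\,c(e)>0}\big(b_t(e)-\lambda_t(e)-\varphi(c(e))\big)\le Q-\frac{\|c\|_1}{2H}\le0.$$

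A reset makes the potential zero. By the same three equations, its value just before the reset is at most

$$\sum_e\Big(b_t(e)c(e)-\frac{c(e)^2}{4H}\Big)\le A\|c\|-\frac{\|c\|^2}{4H}\le0.$$

Summing over the rounds, we obtain

$$\sum_{t=1}^TY_t\le\sum_{t=1}^T\big(\Psi_t(c_t)-\Psi_t(c_{t-1})\big)+\sum_{t:\,r_t=1}\big(\eta\,\kappa_t(e_t)\,\mathbb P[z_t=0]+\lambda_t(e_t)\big)+\frac1T.$$

Since $c_0=0$, the first sum on the right equals

$$\Psi_T(c_T)+\sum_{t=2}^T\big(\Psi_{t-1}(c_{t-1})-\Psi_t(c_{t-1})\big).$$

By the Cauchy-Schwarz inequality and Eq. (19), this is at most $\Psi_T(c_T)+16\ell AHV$.

It remains to bound $\Psi_T(c_T)$. Since $\varphi(j)\ge1-e^{-\eta j}$, every $b\in[0,1]$ satisfies

$$\sum_{j\ge1}[b-\varphi(j)]_+\le\int_0^\infty\big[b-1+e^{-\eta s}\big]_+ds=\frac1\eta\int_0^b\frac{b-y}{1-y}\,dy\le\frac{b^2}\eta.$$

With Eq. (20), this gives $\Psi_T(c_T)\le\|b_T\|^2/\eta$.

Finally, the sum on the left-hand side of (ii) never exceeds $T$, so the complement of $\mathcal E$ contributes at most $1/T$ to its expectation. All terms on the right-hand side are nonnegative. Averaging over the pilots' coins completes the proof. ∎
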